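\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\AVaR}{\operatorname{AV@R}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Spectral Risk Measures as Minima of Expectations,\\
With Order-Optimal Error on $L^{p}$ for $p>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spectral risk measure is an infimum of expectations, taken over a
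continuum of convex functions. This article determines what is lost
when only $n$ functions are allowed. Let $1<p\le\infty$ and let the
spectrum belong to the conjugate space $L^{q}$. We construct one sequence
of convex functions which represents the risk measure exactly on $L^{p}$.
For every $n$, the worst error of its first $n$ members on the unit
ball of $L^{p}$ is the smallest that any $n$ functions can achieve, up
to a factor which depends on $p$ alone. This error is given, up to such a factor, by an
explicit expression in the spectrum. The spectrum need not be bounded or smooth.
\end{abstract}

\section{Introduction}

Spectral risk measures, which go back to Acerbi \cite{Acerbi}, are
weighted averages of the quantiles of a loss. The best known example
is the Average Value-at-Risk, which is a minimum of expectations
over one real threshold \cite{RU,Pflug}. Acerbi and Simonetti \cite{AS}
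treat general spectra by attaching a threshold to each quantile level.
The main theorem of Pichler \cite[Section~4]{Pichler} states, in one
of its equivalent forms, that
\begin{equation}
\R_{\sigma}(Y)=\inf\left\{ \E f(Y)\colon f\text{ convex},\ \int_{0}^{1}f^{*}(\sigma(u))\,\dd u\le0\right\} \qquad(Y\in L^{\infty}).\label{eq:Pichler}
\end{equation}
This is an instance of Kantorovich duality. Bonalli, Bonnet-Weill and
Pfeiffer \cite{BBP} develop that duality on $L^{p}$ and for a wider class
of risk measures.

The best function in \eqref{eq:Pichler} depends on the law of $Y$,
which in an optimization problem is not known in advance. So it matters
how many functions have to be kept. For bounded losses and bounded spectra,
B\"auerle and Glauner \cite{BG} restrict the infimum to piecewise linear
functions with $m$ kinks, and Kim et al.\ \cite{Kim} replace the spectrum
by one with $m$ steps. Both obtain an error of order $\sup\sigma/m$
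and are left with a continuum of functions. Chakrabarty and Swamy \cite{CS}
enumerate finitely many threshold vectors for ordered norms, which correspond
to equally likely scenarios. For bounded losses, Bronshtein's
bound on the entropy of convex functions \cite{Bronshtein} yields $n$
functions with error $O(\sup\sigma/\ln^{2}n)$. These are upper bounds,
and they do not identify the best error for a given spectrum.

We find this best error, up to constants depending only on $p$, for
every $n$, every $1<p\le\infty$ and every spectrum in $L^{q}$, $1/p+1/q=1$.
The error is measured on the unit ball of $L^{p}$. It is equivalent to a number
$\rho_{n}(\sigma)$ which is defined by an allocation problem. The lower
bound holds for arbitrary functions. The upper bound, our main result,
is achieved for all $n$ at once by a single sequence of functions that
are feasible in \eqref{eq:Pichler}, and it contains \eqref{eq:Pichler}
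as the limit $n\to\infty$. The same $n$ appears in both bounds. Hence
one formula covers the power rates of step spectra, the rate $\ln^{-2}n$
of smooth, strictly increasing bounded spectra, and slower rates which occur when unbounded
losses meet a spectrum that barely belongs to $L^{q}$.

Several tools are borrowed. Adaptive bisection is due to Birman and
Solomyak \cite{BS}, and describing a tree by a bounded number of bits
per node is standard, see \cite{CDDD}. We also use a Vitali selection
and Hardy's inequality. The allocation problem is the reverse water-filling
of rate distortion theory \cite{CT}. For $p=\infty$ the answer has
the shape of the formula of Gordon, K\"onig and Sch\"utt \cite{GKS}
for entropy numbers of diagonal operators. The difficulty here is that
there is no fixed diagonal. The quantile levels which should share a
threshold vary with the loss, and so does the precision which that threshold
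needs.

Section~\ref{sec:Def} defines $\rho_{n}(\sigma)$. The lower bound
is proved in Section~\ref{sec:Lower} and the representation in Section~\ref{sec:Inf}.
Section~\ref{sec:Opt} applies it to stochastic programs. Two auxiliary
lemmas are placed in the Appendix.

\section{\label{sec:Def}Spectral Risk Measures and Staircases}

Throughout, $1<p\le\infty$ and $1/p+1/q=1$. We write $\B$ for the
class of random variables, on any probability space, with $\|Y\|_{p}\le1$.
Constants $C,C_{1},C_{2},K$ depend only on $p$ unless stated otherwise.
Intervals are closed, and they \emph{overlap} if their interiors meet.
We abbreviate $[v-r,v+r]$ by $[v\pm r]$.

\begin{defn}[Spectral Risk Measure]
A \emph{spectrum} is a non-decreasing probability density $\sigma$
on $(0,1)$. For $\sigma\in L^{q}$ and $Y\in L^{p}$ with quantile
function $F_{Y}^{-1}$,
\[
\R_{\sigma}(Y):=\int_{0}^{1}F_{Y}^{-1}(u)\sigma(u)\,\dd u.
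\]
A convex function $f\colon\mathbb{R}\to\mathbb{R}$ is \emph{feasible}
for $\sigma$ if $\int_{0}^{1}f^{*}(\sigma(u))\,\dd u\le0$, where $f^{*}(s)=\sup_{y}\,sy-f(y)$.
Its \emph{excess} at $Y$ is $\E f(Y)-\R_{\sigma}(Y)$.
\end{defn}

The excess of a feasible function is non-negative, as one sees by integrating
$y\sigma(u)\le f(y)+f^{*}(\sigma(u))$ at $y=F_{Y}^{-1}(u)$. In proofs
we apply all definitions of this section to arbitrary non-decreasing
$\sigma\in L^{q}$.

\begin{defn}[Weight]
Let $\nu=\dd\sigma$ be the Stieltjes measure of $\sigma$ on $(0,1)$.
The \emph{weight} of an interval $I=[v\pm r]\subset[0,1]$ is
\begin{equation}
w(I):=\int_{v}^{v+r}\sigma(u)\,\dd u-\int_{v-r}^{v}\sigma(u)\,\dd u=\int(r-|u-v|)_{+}\,\nu(\dd u).\label{eq:weight}
\end{equation}
\end{defn}

By the first expression $w$ is continuous in the endpoints. By the
second it is non-negative and \emph{superadditive}: $w(I)\ge\sum_{j}w(I_{j})$
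for non-overlapping intervals $I_{j}\subset I$.

\begin{defn}[Staircase]
A \emph{staircase} consists of a partition of $[0,1]$ into intervals
$I_{1},\dots,I_{m}$, ordered from left to right, and of compact intervals
$J_{1},\dots,J_{m}\subset\mathbb{R}$, possibly points, with $\max J_{j}\le\min J_{j+1}$.
The length $|J_{j}|$ is the \emph{rise} of $I_{j}$. The \emph{height}
of the staircase is the function equal to $\max_{y\in J_{j}}|y|$ on
$I_{j}$. The staircase is \emph{admissible} if its height has $L^{p}$-norm
at most~$1$. We put
\begin{equation}
\rho_{n}(\sigma):=\sup_{\text{admissible staircases}}\ \min\left\{ \sum_{j=1}^{m}\frac{w(I_{j})\,|J_{j}|}{n_{j}}\colon n_{j}\in[1,\infty),\ \prod_{j=1}^{m}n_{j}\le n\right\} .\label{eq:rho}
\end{equation}
\end{defn}

\begin{rem}
A staircase describes the losses whose quantile function takes some constant
value from $J_{j}$ on each $I_{j}$. If $n_{j}$ candidates are tried
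for this value, the remaining uncertainty costs about $w(I_{j})|J_{j}|/n_{j}$,
and there are $\prod_{j}n_{j}$ combinations of candidates.
\end{rem}

Call a non-decreasing function \emph{regular} if it is continuous on
$[0,1]$ and constant near $0$ and near $1$. As $q<\infty$, every
non-decreasing function in $L^{q}$ is an $L^{q}$-limit of regular ones.

\begin{lem}
\label{lem:rho}Let $\sigma,\sigma'\in L^{q}$ be non-decreasing.
\begin{enumerate}[label=(\roman*)]
\item $\rho_{sn}(\sigma)\le\rho_{n}(\sigma)\le s\,\rho_{sn}(\sigma)$ for
$s\ge1$.
\item $\rho_{n}(\sigma)$ is finite, and $|\rho_{n}(\sigma)-\rho_{n}(\sigma')|\le2\|\sigma-\sigma'\|_{q}$.
\item $\rho_{n}(\sigma)\to0$ as $n\to\infty$.
\item Let $\chi(x):=\min\{x,1\}+\ln_{+}x$. For every admissible staircase
and every $\tau>0$,
\[
\sum_{j}\chi\left(w(I_{j})|J_{j}|/\tau\right)\le\ln n+\rho_{n}(\sigma)/\tau.
\]
\end{enumerate}
\end{lem}

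\begin{proof}
The first inequality in (i) is clear. For the second, replace $n_{j}$
by $\max\{1,n_{j}/s\}$. For (ii), note that the two weights of $I_{j}$
differ by at most $\int_{I_{j}}|\sigma-\sigma'|$ and that the rise is
at most twice the height, and apply H\"older's inequality. Comparison with the zero function
gives finiteness.

In (iii) we may assume by (ii) that $\sigma$ is continuous and is constant
on $[0,\gamma]$ and on $[1-\gamma,1]$. If $w(I_{j})>0$, the height is at
least $\max J_{j}$ on $[1-\gamma,1]$ and at least $-\min J_{j}$ on
$[0,\gamma]$. So the rises of these intervals add up to at most $2\gamma^{-1/p}$.
Take $n_{j}=n^{1/k}$ for the $k$ largest weights and $n_{j}=1$ otherwise.
Superadditivity gives $\rho_{n}(\sigma)\le2\gamma^{-1/p}w([0,1])(n^{-1/k}+1/k)$
for every $k$.

Finally (iv) follows from $\chi(x)=\min_{s\ge1}(x/s+\ln s)$, by inserting
the minimizing $n_{j}$ of \eqref{eq:rho} for $s$.
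\end{proof}

Unbounded losses are handled with \emph{blocks}. For $p<\infty$ these
are the intervals
\[
D_{i}:=[1-2^{-i},1-2^{-i-1}]\quad(i\ge1),\qquad D_{i}:=1-D_{1-i}\quad(i\le0),
\]
and $D_{i}^{+}:=D_{i-1}\cup D_{i}\cup D_{i+1}$. The lengths of neighboring
blocks differ by a factor of at most~$2$. For $p=\infty$ there is only
one block $D_{1}$, a compact interval in $(0,1)$ to be chosen later,
and $D_{1}^{+}:=[0,1]$. In both cases
\begin{equation}
\left[v\pm\tfrac{1}{2}\min\{v,1-v\}\right]\subset D_{i}^{+}\qquad(v\in D_{i}).\label{eq:Whitney}
\end{equation}
For numbers $t_{i}\ge0$ we write $\|t\|:=\|\sum_{i}t_{i}\one_{D_{i}}\|_{p}$.

\section{\label{sec:Lower}Lower Bound for Minima of Expectations}

The first result limits the accuracy of any $n$ functions. They need
not be convex or feasible, and errors of both signs are allowed.

\begin{thm}[Lower Bound]
\label{thm:Lower}Let $\sigma\in L^{q}$ be a spectrum and $f_{1},\dots,f_{n}\colon\mathbb{R}\to\mathbb{R}$.
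If
\[
\Bigl|\min_{i\le n}\E f_{i}(Y)-\R_{\sigma}(Y)\Bigr|\le\varepsilon
\]
for all $Y\in\B$ with finitely many values, then $\varepsilon\ge\rho_{n}(\sigma)/64$.
\end{thm}

\begin{proof}
Fix an admissible staircase and put $d_{j}:=w(I_{j})|J_{j}|$. We may
assume that some $d_{j}$ is positive. For $y\in\prod_{j}J_{j}$ let
$P_{y}:=\sum_{j}|I_{j}|\delta_{y_{j}}$. These laws and their mixtures
are laws of members of $\B$.

With $G(u):=\int_{0}^{u}\sigma$, a law on $[-b,b]$ with distribution
function $F$ has risk $b-\int_{-b}^{b}G(F(t))\,\dd t$. Let $I(t)$
be the interval between the values at $t$ of the distribution functions
of $P_{y}$ and $P_{y'}$. It contains $I_{j}$ whenever $t$ lies strictly
between $y_{j}$ and $y_{j}'$. By \eqref{eq:weight} and superadditivity,
\begin{equation}
2\R_{\sigma}\Bigl(\frac{P_{y}+P_{y'}}{2}\Bigr)-\R_{\sigma}(P_{y})-\R_{\sigma}(P_{y'})=\int w(I(t))\,\dd t\ge\sum_{j}w(I_{j})|y_{j}-y_{j}'|.\label{eq:gap}
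\end{equation}
If the same $f_{i}$ attains the minimum at $P_{y}$ and at $P_{y'}$,
then the left side is at most $4\varepsilon$, because expectations are
linear in the law. After rescaling, the box $\prod_{d_{j}>0}[0,d_{j}]$
is therefore covered by $n$ sets of $\ell_{1}$-diameter at most $4\varepsilon$.
For $n=1$ this gives $\sum_{j}d_{j}\le4\varepsilon$, which suffices.

Let $n>1$ and let $X$ be uniformly distributed on the box. There is a
point $c$ with $P(\|X-c\|_{1}\le4\varepsilon)\ge1/n$. For $\tau>0$,
\[
\E e^{-4\tau|X_{j}-c_{j}|}\le\frac{1-e^{-2\tau d_{j}}}{2\tau d_{j}}\le\frac{1}{1+\tau d_{j}},
\]
since the expectation is largest for $c_{j}=d_{j}/2$ and since $\tanh x\le x$.
Markov's inequality yields
\[
\prod_{j}(1+\tau d_{j})\le n\,e^{16\tau\varepsilon}.
\]
Choose $\tau_{0}>0$ so that the numbers $n_{j}:=1+\tau_{0}d_{j}$ have
product $n$, and take $\tau=2\tau_{0}$. Then
\[
32\tau_{0}\varepsilon\ge\sum_{j}\ln\Bigl(1+\frac{\tau_{0}d_{j}}{n_{j}}\Bigr)\ge\frac{\tau_{0}}{2}\sum_{j}\frac{d_{j}}{n_{j}}.
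\]
The staircase was arbitrary, and the assertion follows.
\end{proof}

\section{\label{sec:Inf}Infimum-Representation with Optimal Error}

The main result says that the bound of Theorem~\ref{thm:Lower} is attained,
up to a constant, by functions which are feasible in \eqref{eq:Pichler}.

\begin{thm}[Representation by an Optimal Sequence]
\label{thm:Main}Let $1<p\le\infty$. There is a constant $C$, depending
only on $p$, such that for every spectrum $\sigma\in L^{q}$ there are
feasible functions $f_{1},f_{2},\dots$ with
\begin{equation}
\R_{\sigma}(Y)=\inf_{i\ge1}\E f_{i}(Y)\qquad(Y\in L^{p})\label{eq:exact}
\end{equation}
and
\begin{equation}
0\le\min_{i\le n}\E f_{i}(Y)-\R_{\sigma}(Y)\le C\rho_{n}(\sigma)\qquad(n\ge1,\ \|Y\|_{p}\le1).\label{eq:rate}
\end{equation}
\end{thm}

Before the proof we evaluate the optimal error in several cases. The constants
in $\asymp$ and $\lesssim$ below may depend on $\sigma$ as well as on
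$p$, and rates refer to $n\to\infty$.

\begin{cor}
\label{cor:Rates}Let $\sigma\in L^{q}$ be a spectrum. The least uniform
error on $\B$ of a minimum of $n$ expectations lies between $\rho_{n}(\sigma)/64$
and $C\rho_{n}(\sigma)$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item For $p=\infty$, with the supremum over all $m\ge1$ and all non-overlapping
$I_{1},\dots,I_{m}\subset[0,1]$,
\[
\rho_{n}(\sigma)=2\sup\left(\frac{w(I_{1})\cdots w(I_{m})}{n}\right)^{1/m}.
\]
\item If $\sigma$ is a step function with exactly $k\ge1$ jumps in $(0,1)$,
then $\rho_{n}(\sigma)\asymp n^{-1/k}$. If $\nu$ has infinite support,
then $n^{s}\rho_{n}(\sigma)\to\infty$ for every $s>0$.
\item If $\sigma\in L^{s}$ for some $s>q$, and $\sigma'$ is bounded away
from zero on some interval, then $\rho_{n}(\sigma)\asymp(\ln n)^{-2}$.
\item Let $p<\infty$ and $b>1/q$. If $\sigma$ is locally absolutely continuous
with $\sigma'(u)\asymp(1-u)^{-1-1/q}\ln^{-b}\frac{e}{1-u}$ on $(0,1)$,
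then
\[
\rho_{n}(\sigma)\asymp\begin{cases}
(\ln n)^{1/q-b} & \text{if }b<2+1/q,\\
(\ln n)^{-2}(\ln\ln n)^{2+1/q} & \text{if }b=2+1/q,\\
(\ln n)^{-2} & \text{if }b>2+1/q.
\end{cases}
\]
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:Rates}]
The first sentence combines the two theorems. Write $d_{j}=w(I_{j})|J_{j}|$.
For any $m$ steps of an admissible staircase, the inequality of the
arithmetic and geometric means gives
\begin{equation}
\rho_{n}(\sigma)\ge m\,(d_{1}\cdots d_{m}/n)^{1/m}.\label{eq:AMGM}
\end{equation}
Let $\tau$ be the supremum in (i). Giving each of $m$ intervals the
rise $2/m$ and each gap the rise $0$ shows that $\rho_{n}(\sigma)\ge2\tau$, for every $p$.
If $\tau=0$, all weights vanish. Otherwise the numbers $n_{j}=\max\{1,w(I_{j})/\tau\}$
have product at most $n$, and $\sum_{j}d_{j}/n_{j}\le\tau\sum_{j}|J_{j}|$.
For $p=\infty$ this is at most $2\tau$, which proves (i).

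Any $k$ points in the support of $\nu$ yield $k$ non-overlapping intervals
of positive weight, so $\tau\gtrsim n^{-1/k}$. If there are no further
points, at most $k$ of the $d_{j}$ are positive, and $\rho_{n}(\sigma)\le n^{-1/k}\rho_{1}(\sigma)$.
This proves (ii).

For the upper bounds in (iii) and (iv) we may assume $p<\infty$. Indeed,
if $p=\infty$ in (iii), we pass to a large finite $p$, which can only
increase $\rho_{n}$. Put $b_{i}:=|D_{i}|^{1/q}\nu(D_{i})$. We claim that
\begin{equation}
\rho_{n}(\sigma)\le C\left\Vert \left(b_{i}\min\{1,x_{i}^{-2}\}\right)_{i}\right\Vert _{\ell_{q}}\quad\text{whenever }x_{i}\ge0,\ \sum_{i}x_{i}\le\ln n.\label{eq:blockbound}
\end{equation}
Fix an admissible staircase. For a block $D_{i}$, consider the $I_{j}$
whose interior $I_{j}^{\circ}$ meets $D_{i}$, and let $t_{i}$ be their
largest height. The height is at least $t_{i}$ on one of the neighbors
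of $D_{i}$, so $\|t\|\le C$. We have $d_{j}\le\sum_{i}d_{ij}$ with
$d_{ij}:=\min\{|I_{j}|,2|D_{i}|\}\,\nu(I_{j}^{\circ}\cap D_{i})\,|J_{j}|$,
and by H\"older's inequality
\[
S_{i}:=\sum_{j}d_{ij}^{1/3}\le\bigl(5|D_{i}|\cdot\nu(D_{i})\cdot2t_{i}\bigr)^{1/3}.
\]
If $x_{i}S_{i}>0$, let $\tau_{i}=(3S_{i}/x_{i})^{3}$ and $n_{ij}=\max\{1,d_{ij}/\tau_{i}\}$.
Otherwise let $n_{ij}=1$. From $\ln_{+}z\le3z^{1/3}$ and $\min\{d,\tau_i\}\le d^{1/3}\tau_i^{2/3}$
we get $\sum_{j}\ln n_{ij}\le x_{i}$ and $\sum_{j}d_{ij}/n_{ij}\le S_{i}^{3}\min\{1,9x_{i}^{-2}\}$.
The choice $n_{j}=\prod_{i}n_{ij}$ and H\"older's inequality give \eqref{eq:blockbound}.

In (iv) we have $b_{i}\asymp i^{-b}$ and $b_{1-i}\lesssim i^{-b}$ for
$i\ge1$. Put $N=\lceil\ln n\rceil$, $1/r=2+1/q$ and $\Sigma=\sum_{i=1}^{N}i^{-br}$.
Take $x_{i}=x_{1-i}=i^{-br}\ln n/(2\Sigma)$ for $1\le i\le N$, and zero
otherwise. Then \eqref{eq:blockbound} gives
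\[
\rho_{n}(\sigma)\lesssim\Sigma^{1/r}N^{-2}+N^{1/q-b},
\]
which is the asserted bound in all three cases. In (iii) we have $b_{i}\lesssim|D_{i}|^{1/q-1/s}$,
so the same computation applies with $b=4$.

The lower bound $N^{-2}$ in (iii) and (iv) follows from $\rho_{n}(\sigma)\ge2\tau$,
by dividing an interval on which $\sigma'$ is bounded away from zero into $N$
equal parts. For the remaining bounds in (iv), divide $D_{i}$ into $m_{i}$
equal parts with rise $a_{i}|D_{i}|^{-1/p}/m_{i}$ each, where $\sum_{i}a_{i}^{p}\lesssim1$.
By Lemma~\ref{lem:Hardy} a constant multiple of these rises is admissible,
and each part has $d_{j}\gtrsim a_{i}i^{-b}m_{i}^{-3}$. Now apply \eqref{eq:AMGM}.
The choice $m_{i}=1$, $a_{i}=N^{-1/p}$ for $N<i\le2N$ gives $N^{1/q-b}$.
For $b=2+1/q$ take $m_{i}=\lceil2N/(i\ln N)\rceil$ and $a_{i}=(i\ln N)^{-1/p}$
for $1\le i\le\sqrt{N}$. There are then at least $N$ parts, each with
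$d_{j}\gtrsim N^{-3}(\ln N)^{2+1/q}$.
\end{proof}

\begin{rem}
The constants in the two theorems do not depend on $\sigma$, so they
also describe the transition between different rates. Let $p=\infty$
and $0<\delta\le1/4$. For $\frac{1}{2}\AVaR_{1/2}+\frac{1}{2}\AVaR_{1/2+\delta}$,
Corollary~\ref{cor:Rates}(i) gives
\[
\rho_{n}(\sigma)=\max\left\{ \frac{2}{n},\ \frac{\delta}{\sqrt{(1-2\delta)n}}\right\} .
\]
This mixture is as cheap as a single Average Value-at-Risk down to an
error of order $\delta^{2}$, although replacing it by $\AVaR_{1/2}$ causes an
error of order $\delta$.
\end{rem}

The theorem rests on the following statement for a fixed $n$.

\begin{prop}
\label{prop:List}There are constants $K$ and $C$ with the following
property. If $\sigma$ is regular, $\varepsilon>0$ and $\varepsilon\ge K\rho_{n}(\sigma)$,
then there is a list of at most $n$ feasible functions such that, for
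each $Y\in\B$, one of them has excess at most $C\varepsilon$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
If $\sigma\equiv1$, take $f_{i}(y)=y$. Otherwise $\rho_{n}(\sigma)>0$.
Choose a regular $\sigma'$ with $\|\sigma-\sigma'\|_{q}\le\rho_{n}(\sigma)$.
Then $\rho_{n}(\sigma')\le3\rho_{n}(\sigma)$ by Lemma~\ref{lem:rho}(ii).
Proposition~\ref{prop:List} with $\varepsilon=3K\rho_{n}(\sigma)$,
followed by Lemma~\ref{lem:Young}, gives a list of at most $n$ functions which
are feasible for $\sigma$ and have least excess at most $C\rho_{n}(\sigma)$
on $\B$.

Concatenate these lists for $n=1,2,4,\dots$ to a sequence $g_{1},g_{2},\dots$.
Put $f_{2i-1}:=g_{i}$, and let the $f_{2i}$ enumerate the functions
$r\,g_{i}(\cdot/r)$, $r,i\in\mathbb{N}$. The latter are feasible, as
their conjugates are $r\,g_{i}^{*}$. Among $f_{1},\dots,f_{n}$ there
is the complete list for some $n'\ge n/8$, so \eqref{eq:rate} follows
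from Lemma~\ref{lem:rho}(i). For $\|Y\|_{p}\le r$, Lemma~\ref{lem:rho}(iii)
gives $\R_{\sigma}(Y)=r\R_{\sigma}(Y/r)=\inf_{i}r\,\E g_{i}(Y/r)$, which
proves \eqref{eq:exact}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:List}]
Steps 1 to 3 attach to each loss an integer $m$ and a function with $O(m)$
thresholds and excess $O(\varepsilon)$. Steps 4 and 5 round the thresholds
and count the functions which occur. Step 6 builds a staircase which shows
that their number is at most $n$. The constant $K$ is used only in Step 6.

\medskip\noindent\emph{Step 1: Active blocks and threshold functions.}
For $p=\infty$ choose $D_{1}$ to contain the support of $\nu$. Put
$\beta_{i}:=w(D_{i}^{+})|D_{i}|^{-1/p}$. Only finitely many of these
numbers are positive. Let $k\ge0$ be the least integer such that, after
the $k$ largest $\beta_{i}$ are removed, the rest has $\ell_{q}$-norm
at most $\varepsilon$. The $k$ removed blocks are called \emph{active},
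and $A$ is their union.

Write $\sigma=\sigma_{1}+\sigma_{2}$, where $\sigma_{2}(1/2)=0$ and
$\dd\sigma_{2}$ is the restriction of $\nu$ to the complement of $A$.
Then $\|\sigma_{2}\|_{q}\le C\varepsilon$. For $p<\infty$ this follows
from Lemma~\ref{lem:Hardy}(i), because in its notation $|\sigma_{2}|\le\sum_{i\text{ inactive}}\nu(D_{i})\one_{T_{i}}$,
and $|D_{i}|^{1/q}\nu(D_{i})\le2\beta_{i}$ by \eqref{eq:weight}. For
$p=\infty$, either $\sigma_{2}=0$ or $\|\sigma_{2}\|_{1}=w([0,1])\le\varepsilon$.
By Lemma~\ref{lem:Young} it suffices to find the list for $\sigma_{1}$.
If $k=0$, one linear function will do. So let $k\ge1$. The symbols $\nu$
and $w$ continue to refer to $\sigma$.

As in \cite{AS}, a step function $\theta\colon A\to\mathbb{R}$ of thresholds
defines the convex Lipschitz function
\[
f_{\theta}(x):=\sigma_{1}(0)\,x+\int_{A}\bigl((1-u)\theta(u)+(x-\theta(u))_{+}\bigr)\,\nu(\dd u).
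\]
It is feasible for $\sigma_{1}$. Indeed, $(x-\theta(u))_{+}\ge(x-\theta(u))\one_{u\le s}$
gives $f_{\theta}^{*}(\sigma_{1}(s))\le\int_{A}\theta(u)(\one_{u\le s}-1+u)\,\nu(\dd u)$,
and the right side has integral zero over $s\in(0,1)$.

We treat losses whose quantile function $y$ is an integrable, increasing
homeomorphism from $(0,1)$ onto $\mathbb{R}$ and agrees on $A$ with
a non-decreasing function $\bar{y}$ with $\|\bar{y}\|_{p}\le2$. Every
quantile function from $\B$ is an $L^{1}$-limit of such functions: truncate
it, smooth it, add a small multiple of $u$, and modify it near $0$ and
$1$. The least excess over a finite list of functions $f_{\theta}$ is
continuous in $L^{1}$, so nothing is lost.

Fix such a $y$, let $F=y^{-1}$, and put
\begin{equation}
e(u,x):=\int_{y(u)}^{x}(F(s)-u)\,\dd s,\qquad0\le e(u,x)\le|F(x)-u|\,|x-y(u)|.\label{eq:e}
\end{equation}
We have $(1-u)x+\E(Y-x)_{+}=\int_{u}^{1}y+e(u,x)$, since both sides agree
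at $x=y(u)$ and have the same derivative in $x$. Hence
\begin{equation}
\E f_{\theta}(Y)-\R_{\sigma_{1}}(Y)=\int_{A}e(u,\theta(u))\,\nu(\dd u).\label{eq:excess}
\end{equation}

Next we choose $t_{i}>0$ for the active blocks such that
\begin{equation}
|y|\le t_{i}\text{ on }D_{i},\qquad\|t\|\le C,\qquad\text{and at most }C^{k}\text{ vectors }t\text{ occur as }y\text{ varies.}\label{eq:t}
\end{equation}
For $p=\infty$ take $t_{1}=2$. For $p<\infty$ let $s_{i}=\max_{D_{i}}|y|$.
By monotonicity $|\bar{y}|\ge s_{i}$ on one neighbor of $D_{i}$, so
$\sum_{i}|D_{i}|s_{i}^{p}\le C$. Define $t_{i}$ by $k|D_{i}|t_{i}^{p}=\lceil k|D_{i}|s_{i}^{p}\rceil$.
These are $k$ positive integers with sum at most $Ck$, and \eqref{eq:t}
follows.

\medskip\noindent\emph{Step 2: Grouping the levels.}
Bisect an active block $D_{i}$ repeatedly. For each interval $Q$ which
arises, including $D_{i}$, let $Q^{*}$ be the set of points of $(0,1)$
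within distance $48|Q|$ of $Q$, and put
\[
\Phi(Q):=48|Q|\,\nu(Q)\,\osc(y,Q^{*}).
\]
Here $\osc$ is the supremum minus the infimum, and $0\cdot\infty=0$.
The function $\Phi$ increases with $Q$. Given $\eta>0$, call $Q$ \emph{split}
if $\Phi(Q)>\eta$. There are finitely many split intervals. Their midpoints
form a set $Z_{i}(\eta)$, which cuts $D_{i}$ into unsplit intervals,
the \emph{cells}.

A finite set is \emph{$\xi$-separated} if any two consecutive points bound
an interval of weight greater than $\xi$. Let $m_{i}(\eta)$ be the least
integer $l\ge1$ such that every $(l\eta/t_{i})$-separated subset of
$Z_{i}(\eta)$ has at most $l$ points. As $\eta$ decreases, $Z_{i}(\eta)$
grows and separation becomes easier, so $m_{i}(\eta)$ does not decrease.
Also $m_{i}(\eta)=O(\eta^{-1/2})$ as $\eta\to0$, because a $\xi$-separated
subset of $D_{i}$ has at most $1+w(D_{i})/\xi$ points. Hence there is
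a least $m\ge1$ with $\sum_{i}m_{i}(\varepsilon/m)\le m$. By minimality
and monotonicity, equality holds. From now on
\begin{equation}
\eta:=\frac{\varepsilon}{m},\qquad m_{i}:=m_{i}(\eta),\qquad Z_{i}:=Z_{i}(\eta),\qquad\xi_{i}:=\frac{m_{i}\eta}{t_{i}},\qquad\sum_{i}m_{i}=m\ge k.\label{eq:fixed}
\end{equation}

Cut $D_{i}$ into \emph{pieces} from left to right. While the remaining
interval has weight greater than $\xi_{i}$, remove its shortest initial
interval of weight $\xi_{i}$. The remainder is the last piece. Thus all
pieces have weight $\xi_{i}$, except that the last may have less. A piece
is \emph{marked} if it contains a point of $Z_{i}$. One such point from
every third marked piece gives a $\xi_{i}$-separated set, so at most
$3m_{i}$ pieces are marked.

The \emph{classes} of $D_{i}$ are the two halves of each marked piece,
and the \emph{runs}, that is, the maximal unions of consecutive unmarked
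pieces. Each run lies in a single cell. There are at most $4m_{i}$ runs
and at most $10m_{i}$ classes. Discard the classes of $\nu$-measure zero.
Denote the others, from all active blocks, by $E_{j}$, with mass $a_{j}:=\nu(E_{j})$
and barycenter $v_{j}:=a_{j}^{-1}\int_{E_{j}}u\,\nu(\dd u)$. Recall that
$\nu$ has no atoms.

The function $\theta$ will be constant on each class. Comparing derivatives
in $x$ gives
\begin{equation}
\int_{E_{j}}e(u,x)\,\nu(\dd u)=\kappa_{j}+a_{j}\,e(v_{j},x),\label{eq:class}
\end{equation}
where $\kappa_{j}$ is the minimum of the left side. For a run in the
cell $Q$, \eqref{eq:e} gives $\kappa_{j}\le\Phi(Q)\le\eta$. For a half
of a piece of $D_{i}$, let $c$ be the endpoint which it shares with
the piece. By \eqref{eq:weight},
\begin{equation}
\int_{E_{j}}|u-c|\,\nu(\dd u)\le\xi_{i},\qquad\text{and hence}\qquad\int_{E_{j}}|u-v_{j}|\,\nu(\dd u)\le2\xi_{i}.\label{eq:half}
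\end{equation}
The choice $x=y(c)$ shows that $\kappa_{j}\le\xi_{i}\osc(y,E_{j})$. Altogether
\begin{equation}
\sum_{j}\kappa_{j}\le4m\eta+\sum_{i}2t_{i}\xi_{i}=6\varepsilon.\label{eq:kappa}
\end{equation}

\medskip\noindent\emph{Step 3: Sharing thresholds.}
For each class there is a unique $\delta_{j}\in(0,\min\{v_{j},1-v_{j}\})$
with
\[
a_{j}\delta_{j}\ell_{j}=\eta,\qquad\text{where }\ell_{j}:=y(v_{j}+\delta_{j})-y(v_{j}-\delta_{j}).
\]
Put $V_{j}:=[v_{j}\pm\delta_{j}]$ and $V_{j}':=[v_{j}\pm\delta_{j}/3]$.
Process the classes in order of decreasing mass, and \emph{select} $j$
if $V_{j}'$ is disjoint from the intervals $V'$ of all classes selected
before. For every class $l$ there is then a selected class $j$, processed
no later than $l$, with $V_{j}'\cap V_{l}'\ne\emptyset$. For this pair
we claim that
\begin{equation}
a_{l}\,e(v_{l},x)\le9\eta\qquad\text{for all }x\in y(V_{j}).\label{eq:share}
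\end{equation}
We know that $a_{l}\le a_{j}$ and $|v_{l}-v_{j}|\le(\delta_{l}+\delta_{j})/3$.
If $\delta_{j}\le\delta_{l}/2$, then $V_{j}\subset V_{l}$, and \eqref{eq:e}
gives the bound $\eta$. The case $\delta_{l}\le\delta_{j}/2$ cannot
occur, since it implies $V_{l}\subset V_{j}$ and $a_{l}\delta_{l}\ell_{l}\le\eta/2$.
In the remaining case $\delta_{j}<2\delta_{l}$ and $\ell_{j}=\eta/(a_{j}\delta_{j})<2\ell_{l}$.
Then $|F(x)-v_{l}|\le3\delta_{l}$ and $|x-y(v_{l})|\le\ell_{j}+\ell_{l}\le3\ell_{l}$,
and \eqref{eq:e} proves the claim.

Suppose that a point $x_{j}\in y(V_{j})$ is chosen for each selected
$j$. On $E_{l}$, let $\theta$ be the smallest of these points which
minimizes $e(v_{l},\cdot)$ among them. By \eqref{eq:excess}, \eqref{eq:class},
\eqref{eq:kappa} and \eqref{eq:share},
\begin{equation}
\E f_{\theta}(Y)-\R_{\sigma_{1}}(Y)\le6\varepsilon+10m\cdot9\eta=96\varepsilon.\label{eq:96}
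\end{equation}
Moreover $\theta$ is non-decreasing from class to class, because $e(v,x')-e(v,x)$
is strictly decreasing in $v$ for $x<x'$.

\medskip\noindent\emph{Step 4: The precision of a threshold.}
The length $\ell_{j}$ depends on $y$. We need a lower bound for it which
depends only on the discrete choices made so far. The key is that, for
selected $j$,
\begin{equation}
W:=[v_{j}\pm\delta_{j}/24]\text{ meets at most }R:=1740\text{ marked pieces.}\label{eq:few}
\end{equation}

Among the classes with barycenter in $[v_{j}\pm\delta_{j}/6]$, let $l$
be the first processed. All of them have mass at most $a_{l}$. Further
$\delta_{l}\ge\delta_{j}/2$. Otherwise $l\ne j$ and $V_{l}'\subset V_{j}'$,
so $V_{j}'$ would meet the interval $V'$ of a class selected before
$j$. Consequently $V_{j}'\subset V_{l}$.

Fix an active block $D_{i}$ and suppose that $W$ meets at least three
of its marked pieces. Then $W$ contains one of weight $\xi_{i}$. Its
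two halves have mass at most $a_{l}$ each, so $\xi_{i}\le a_{l}\delta_{j}/12$.

Assume that a split interval of $D_{i}$ of length at most $\delta_{j}/1728$
meets $W$. It contains a minimal split interval $Q$, and we have $Q\subset[v_{j}\pm\delta_{j}/12]$
and $Q^{*}\subset V_{j}'\subset V_{l}$. The halves of $Q$ are cells.
Each contains at most one run, and no other run overlaps $Q$. These runs
have mass at most $a_{l}$. A marked piece which overlaps $Q$ contains
the midpoint or an endpoint of $Q$, so there are at most four such pieces.
Let $E$ be a half of one of them, of positive mass. If its barycenter
lies in $[v_{j}\pm\delta_{j}/6]$, then $\nu(E)\le a_{l}$. If not, \eqref{eq:half}
gives $\nu(E\cap Q)\le24\xi_{i}/\delta_{j}\le2a_{l}$. Therefore $\nu(Q)\le18a_{l}$
and
\[
\Phi(Q)\le\frac{\delta_{j}}{36}\cdot18a_{l}\cdot\ell_{l}\le a_{l}\delta_{l}\ell_{l}=\eta,
\]
which contradicts the fact that $Q$ is split.

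The points of $Z_{i}\cap W$ thus lie on a grid of mesh greater than $\delta_{j}/3456$,
and there are at most $289$ of them. Each belongs to at most two pieces,
and at most two pieces meet $W$ without being contained in it. So $W$
meets at most $580$ marked pieces of $D_{i}$. By \eqref{eq:Whitney}
it meets at most three blocks, and \eqref{eq:few} follows.

For selected $j$, let $r_{j}$ be the largest number $r$ with the following
two properties:
\begin{itemize}
\item the open interval $(v_{j}-r,v_{j}+r)$ meets at most $R$ marked pieces;
\item the points $0$, $1$ and the other selected barycenters have distance
at least $2r$ from $v_{j}$.
\end{itemize}
By \eqref{eq:few} and the selection rule, $r_{j}\ge\delta_{j}/24$. If
$E_{j}\subset D_{i}$, put
\[
H_{j}:=[v_{j}\pm r_{j}],\qquad\omega_{j}:=\max\Bigl\{1,\frac{a_{j}r_{j}}{4\xi_{i}}\Bigr\},\qquad h_{j}:=\frac{t_{i}}{96\,m_{i}\,\omega_{j}}.
\]
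The intervals $H_{j}$ do not overlap, and $H_{j}\subset D_{i}^{+}$ by
\eqref{eq:Whitney}. Since $\ell_{j}\ge\eta/(24a_{j}r_{j})\ge h_{j}$,
we can choose the points of Step 3 so that
\[
x_{j}\in y(V_{j})\cap h_{j}\mathbb{Z},\qquad|x_{j}-y(v_{j})|\le h_{j}.
\]

Call a selected class \emph{heavy} if $\omega_{j}>1$. For heavy classes
\begin{equation}
w(H_{j})\ge a_{j}r_{j}-\int_{E_{j}}|u-v_{j}|\,\nu(\dd u)\ge\frac{a_{j}r_{j}}{2}\ge\omega_{j}\xi_{i}.\label{eq:heavy}
\end{equation}
For a half of a piece, the middle inequality follows from \eqref{eq:half}.
For a run in the cell $Q$, the bound $\Phi(Q)\le\eta$ implies $\delta_{j}\ge48|Q|$,
so that $|u-v_{j}|\le|Q|\le r_{j}/2$ on $E_{j}$.

\medskip\noindent\emph{Step 5: Counting.}
Let $y$ vary over the quantile functions which lead to a given $m$. The
function $f_{\theta}$ is determined by the following data.
\begin{enumerate}[label=(\alph*)]
\item The vectors $(t_{i})$ and $(m_{i})$. By \eqref{eq:t} and \eqref{eq:fixed}
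there are at most $C^{m}$ choices. They determine the $\xi_{i}$ and the
pieces.
\item The marked pieces. They can be found by binary questions. Given a
union $U$ of consecutive pieces of $D_{i}$, initially $D_{i}$ itself,
ask whether the bisection point of earliest generation in $U$ belongs
to $Z_{i}$. If not, $U$ contains no point of $Z_{i}$, by monotonicity
of $\Phi$. If so, mark the first piece in $U$ which contains it, and
continue with the pieces of $U$ to its left and with those to its right.
This takes at most $6m_{i}+1$ questions, so there are at most $2^{7m}$
choices in all. They determine the classes, with their $a_{j}$ and $v_{j}$.
\item The selected classes. There are at most $2^{10m}$ choices. They determine
$r_{j}$, $\omega_{j}$ and $h_{j}$.
\item The integers $\lfloor m_{i}y(v_{j})/t_{i}\rfloor$ for $E_{j}\subset D_{i}$.
In each block they form a non-decreasing sequence of length at most $10m_{i}$
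in $[-m_{i},m_{i}]$. There are at most $2^{12m}$ choices.
\item The points $x_{j}$. By (d), each lies in a known interval of length
$3t_{i}/m_{i}$, which leaves at most $289\,\omega_{j}$ choices for it.
\item The non-decreasing assignment of these points to the classes. There
are at most $2^{20m}$ choices.
\end{enumerate}
So at most $C_{1}^{m}\Omega_{m}$ functions occur, where $\Omega_{m}$
is the largest value of $\prod_{j\text{ heavy}}\omega_{j}$ for the given
$m$. It remains to prove, for every $y$, that
\begin{equation}
\prod_{j\text{ heavy}}\omega_{j}\le n\,(2C_{1})^{-m}.\label{eq:goal}
\end{equation}
Then at most $\sum_{m\ge1}2^{-m}n=n$ functions occur in total, and by
\eqref{eq:96} they form the required list.

\medskip\noindent\emph{Step 6: A staircase.}
The heavy intervals account for the product in \eqref{eq:goal}. To gain
the exponential factor we need further intervals. We construct finitely
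many non-overlapping intervals $L$, each assigned to a block $i$ with
$L\subset D_{i}^{+}$, together with rises $z_{L}$ and numbers $\pi_{L}\in[0,2/m]$,
such that
\begin{equation}
\sum_{L}\pi_{L}\ge\frac{1}{3},\qquad w(L)z_{L}\ge\varepsilon\pi_{L}.\label{eq:light}
\end{equation}
In addition, the sums of the $z_{L}$ by blocks will have norm $\|\cdot\|$
at most $C$, and each $H_{j}$ will overlap at most $R':=2R+1$ of the
intervals $L$.

Suppose first that $m\ge2k$. If $m_{i}\ge2$, the minimality of $m_{i}$
provides $m_{i}$ points of $Z_{i}$ which are $(\xi_{i}/2)$-separated.
Take the $m_{i}-1$ intervals between consecutive points, with $z_{L}=2t_{i}/m_{i}$
and $\pi_{L}=1/m$. There are $m-k\ge m/2$ intervals in all, so \eqref{eq:light}
holds. The bound on the norm follows from \eqref{eq:t}. Each of the points
lies in a marked piece of its block, and a piece contains at most two of
them. So the interior of $H_{j}$ contains at most $2R$ of the points,
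and $H_{j}$ overlaps at most $R'$ of the intervals.

Suppose next that $m<2k$. Let $\beta^{*}$ be the $k$-th largest of
the $\beta_{i}$, and put $\gamma_{i}:=\min\{\beta_{i},\beta^{*}\}$ for
all blocks, active or not. By minimality of $k$ we have $\|\gamma\|_{\ell_{q}}>\varepsilon$.
The numbers $\pi_{i}:=(\gamma_{i}/\|\gamma\|_{\ell_{q}})^{q}$ add up
to $1$ and are at most $1/k\le2/m$. Choose a residue class modulo $3$
on which they add up to at least $1/3$. For the indices in this class
with $\pi_{i}>0$, take $L=D_{i}^{+}$, $\pi_{L}=\pi_{i}$ and $z_{L}=(\pi_{i}/|D_{i}|)^{1/p}$.
Then $w(L)z_{L}=\beta_{i}\pi_{i}^{1/p}\ge\varepsilon\pi_{i}$, the norm
is at most $1$, and each $H_{j}$ overlaps at most two of these intervals.

In either case, form the family consisting of the heavy intervals $H_{j}$,
with rise $t_{i}/m_{i}$ if $E_{j}\subset D_{i}$, and of those $L$ which
overlap none of them. For a member $I$ with rise $z$ put $x_{I}:=w(I)z/\eta$.
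By \eqref{eq:heavy}, $x_{H_{j}}\ge\omega_{j}>1$. By \eqref{eq:light},
$\min\{x_{L},1\}\ge m\pi_{L}/2$. The numbers $m\pi_{L}/2$ are at most
$1$, and before the removal they add up to at least $m/6$. Each heavy
interval removes at most $R'$ of them and contributes $1$ itself. Hence
\[
\sum_{I}\min\{x_{I},1\}\ge\frac{m}{6R'}.
\]
The rises of the heavy intervals of block $i$ add up to at most $10t_{i}$.
By Lemma~\ref{lem:Hardy}(ii) there is thus a constant $C_{2}$ such that
the family, with its rises divided by $C_{2}$, is part of an admissible
staircase.

For $\lambda\ge1$ we have $\chi(\lambda x)\ge\ln_{+}x+\min\{x,1\}\ln\lambda$.
This is clear for $x\ge1$, and for $x\le1$ it follows from the concavity
of $\chi$. Let $K\ge C_{2}$ and apply Lemma~\ref{lem:rho}(iv) with
$\tau=\eta/K$. Since $\rho_{n}(\sigma)/\tau\le\varepsilon/\eta=m$,
\[
\ln n+m\ge\sum_{I}\chi\Bigl(\frac{K}{C_{2}}x_{I}\Bigr)\ge\sum_{j\text{ heavy}}\ln\omega_{j}+\frac{m}{6R'}\ln\frac{K}{C_{2}}.
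\]
Neither $C_{1}$ nor $C_{2}$ depends on $K$. The choice $K:=C_{2}(2eC_{1})^{6R'}$
gives \eqref{eq:goal} and completes the proof.
\end{proof}

\section{\label{sec:Opt}Implications for Stochastic Optimization}

\subsection*{Problem Formulation}

Let $\sigma\in L^{q}$ be a spectrum, let $r>0$, and consider
\begin{equation}
\begin{array}{rl}
\text{minimize} & \R_{\sigma}(H(x,Y))\\
\text{subject to} & x\in\mathbb{X},
\end{array}\label{eq:SO}
\end{equation}
where $\|H(x,Y)\|_{p}\le r$ for all $x$ in the non-empty set $\mathbb{X}$.
No convexity is assumed, so $\mathbb{X}$ may consist of integer vectors
or of policies. With the functions of Theorem~\ref{thm:Main}, consider
for $i=1,\dots,n$ the problems
\begin{equation}
\begin{array}{rl}
\text{minimize} & r\,\E f_{i}\bigl(H(x,Y)/r\bigr)\\
\text{subject to} & x\in\mathbb{X}.
\end{array}\label{eq:SOi}
\end{equation}
The minimizations over $i$ and $x$ commute. By \eqref{eq:rate}, the
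smallest of the $n$ optimal values is therefore an upper bound for the
value of \eqref{eq:SO}, and exceeds it by at most $Cr\rho_{n}(\sigma)$.
Any solution of the best of these problems solves \eqref{eq:SO} within
the same tolerance. Theorem~\ref{thm:Lower}, applied to problems with
a single decision, shows that no fixed list of $n$ functions approximates
all optimal values in this way with an error below $r\rho_{n}(\sigma)/64$.

\subsection*{Implementation}

The problems \eqref{eq:SOi} have an expectation as objective and can
be solved independently of each other. The functions depend only on $\sigma$
and $p$. For $p<\infty$, each is a convex piecewise linear function plus
a non-negative multiple of $|y|^{p}$. The constant produced by our proof
is very large, and we do not claim that the sequence is efficient for small
$n$.

\section{Summary}

For $1<p\le\infty$ and every spectrum in $L^{q}$, the infimum representation
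of the spectral risk measure can be restricted to one sequence of convex
functions. On the unit ball of $L^{p}$, every initial segment of this
sequence is optimal among all lists of the same length, up to a factor
depending only on $p$, and its error is of order $\rho_{n}(\sigma)$.
The case $p=1$ and the best constants are not treated here.

\begin{thebibliography}{99}
\bibitem{Acerbi}C. Acerbi. Spectral measures of risk: a coherent representation
of subjective risk aversion. \emph{J. Banking \& Finance} 26 (2002), 1505--1518.

\bibitem{AS}C. Acerbi and P. Simonetti. Portfolio optimization with spectral
measures of risk. arXiv:cond-mat/0203607, 2002.

\bibitem{BG}N. B\"auerle and A. Glauner. Minimizing spectral risk measures
applied to Markov decision processes. \emph{Math. Methods Oper. Res.}
94 (2021), 35--69. arXiv:2012.04521.

\bibitem{BS}M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations
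of functions of the classes $W_{p}^{\alpha}$. \emph{Mat. Sb.} 73 (1967),
331--355.

\bibitem{BBP}R. Bonalli, B. Bonnet-Weill and L. Pfeiffer. A characterization
of law-invariant and coherent risk measures through optimal transport.
arXiv:2512.19157, 2025.

\bibitem{Bronshtein}E. M. Bronshtein. $\varepsilon$-entropy of convex
sets and functions. \emph{Siberian Math. J.} 17 (1976), 393--398.

\bibitem{CS}D. Chakrabarty and C. Swamy. Approximation algorithms for
minimum norm and ordered optimization problems. \emph{Proc. STOC} 2019.
arXiv:1811.05022.

\bibitem{CDDD}A. Cohen, W. Dahmen, I. Daubechies and R. DeVore. Tree
approximation and optimal encoding. \emph{Appl. Comput. Harmon. Anal.}
11 (2001), 192--226.

\bibitem{CT}T. M. Cover and J. A. Thomas. \emph{Elements of Information
Theory}. Second edition, Wiley, 2006.

\bibitem{GKS}Y. Gordon, H. K\"onig and C. Sch\"utt. Geometric and probabilistic
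estimates for entropy and approximation numbers of operators. \emph{J.
Approx. Theory} 49 (1987), 219--239.

\bibitem{Kim}D. Kim, T. Cho, S. Han, H. Chung, K. Lee and S. Oh. Spectral-risk
safe reinforcement learning with convergence guarantees. arXiv:2405.18698,
2024.

\bibitem{Pflug}G. Ch. Pflug. Some remarks on the value-at-risk and the
conditional value-at-risk. In \emph{Probabilistic Constrained Optimization},
Kluwer, 2000, 272--281.

\bibitem{Pichler}A. Pichler. Spectral risk measures, with adaptions for
stochastic optimization. arXiv:1209.3570, 2012.

\bibitem{RU}R. T. Rockafellar and S. Uryasev. Optimization of conditional
value-at-risk. \emph{J. Risk} 2 (2000), 21--41.
\end{thebibliography}

\appendix

\section*{Appendix}

The first lemma transfers feasible functions to a nearby spectrum.

\begin{lem}
\label{lem:Young}Let $\sigma,\sigma'\in L^{q}$ be non-decreasing, $b>0$
and $\|\sigma-\sigma'\|_{q}\le b$. There is a convex function $\phi\colon\mathbb{R}\to\mathbb{R}$
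such that, whenever $f$ is feasible for $\sigma'$, the function $f+\phi$
is feasible for $\sigma$ and
\[
\E(f+\phi)(Y)-\R_{\sigma}(Y)\le\E f(Y)-\R_{\sigma'}(Y)+3b\qquad(Y\in\B).
\]
\end{lem}

\begin{proof}
Let $g=\sigma-\sigma'$. We have $(f+\phi)^{*}(\sigma)\le f^{*}(\sigma')+\phi^{*}(g)$,
and $|\R_{\sigma}-\R_{\sigma'}|\le b$ on $\B$. So it suffices to find
$\phi$ with $\int_{0}^{1}\phi^{*}(g)\le0$ and $\E\phi(Y)\le2b$ on $\B$.

For $p<\infty$ take $\phi(y)=b(|y|^{p}/p+1/q)$, whose conjugate is $b(|s/b|^{q}-1)/q$.
For $p=\infty$ choose $0<c_{l}\to\infty$ with $\sum_{l}\int_{0}^{1}(|g|-c_{l})_{+}\le b$,
and put $\Psi(s)=|s|+\sum_{l}(|s|-c_{l})_{+}$. This function is convex,
finite and superlinear. Hence $\Psi^{*}$ is finite, and it vanishes on
$[-1,1]$. Take $\phi=\Psi^{*}+2b$, whose conjugate is $\Psi-2b$.
\end{proof}

The second lemma is a form of Hardy's inequality, together with its use
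for staircases.

\begin{lem}
\label{lem:Hardy}~
\begin{enumerate}[label=(\roman*)]
\item Let $p<\infty$ and $T_{i}:=\{u\in[0,1]\colon\min\{u,1-u\}\le4|D_{i}|\}$.
For $r\in\{p,q\}$ and $t_{i}\ge0$,
\[
\Bigl\Vert\sum_{i}t_{i}\one_{T_{i}}\Bigr\Vert_{r}\le C\Bigl\Vert\sum_{i}t_{i}\one_{D_{i}}\Bigr\Vert_{r}.
\]
\item Let $1<p\le\infty$. Consider finitely many non-overlapping intervals
$L$ of positive length, each with a number $z_{L}\ge0$ and assigned to
a block $i$ with $L\subset D_{i}^{+}$. Let $t_{i}$ be the sum of the
$z_{L}$ assigned to block $i$. Then there is a staircase which contains
each $L$ with rise $z_{L}$, and whose height has $L^{p}$-norm at most
$C\|t\|$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) On a block $D$ we have $\min\{u,1-u\}\ge|D|$. So the $L^{r}(D)$-norm
of the function on the left is at most
\[
\sum_{i\colon|D_{i}|\ge|D|/4}\bigl(|D|/|D_{i}|\bigr)^{1/r}\,|D_{i}|^{1/r}t_{i}.
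\]
There are two blocks of each length, and $\sum_{l\ge-2}2^{-l/r}<\infty$.
Minkowski's inequality in $\ell_{r}$ gives the assertion.

(ii) Stack the intervals with midpoint at least $1/2$ upwards from $0$,
going to the right, and the others downwards from $0$, going to the left.
Give the gaps the rise $0$. An interval of the first kind adds $z_{L}$
to the height on $[\min L,1]$, and one of the second kind adds $z_{L}$
on $[0,\max L]$. For $p=\infty$ the height is therefore at most $t_{1}$.
For $p<\infty$ the set on which $L$ contributes is contained in $T_{i}$.
So the height is at most $\sum_{i}t_{i}\one_{T_{i}}$, and (i) applies.
\end{proof}

\end{document}
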